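# Protecting multi-keyword queries with differentially private *k*-anonymity: the threshold for perfect privacy

Claude

*Autonomous unpublished manuscript*

**Abstract** Differentially private $k$-anonymity (DP$k$A) hides a query interest among $k$ reported interests. Its perfect version, 0-DP$k$A, is known to be achievable exactly when no prior probability exceeds $1/k$. This paper asks what replaces $1/k$ when a query has $r$ keywords, drawn independently from a known prior and conditioned to be distinct, and all $r$-subsets of the report must be equally likely. Let $1/M(k,r)$ be the largest bound below which the maximum prior probability guarantees such a mechanism. We prove that $M(k,r)=k+\Theta(\sqrt{rk})$ for all $3\le r<k$. When $r\ge3$ and $r/k\to0$, with $r$ fixed or growing, we obtain the sharp formula $M(k,r)=k+(1+o(1))\xi_r\sqrt k$, where $\xi_r$ is the largest zero of the Hermite polynomial $He_{\lceil r/2\rceil}$. A polynomial-time mechanism is given for priors bounded by $(\sqrt k+7\sqrt r)^{-2}$. The same threshold governs fractional clique decompositions of complete multipartite hypergraphs with unequal parts.

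**Keywords** $k$-Anonymity · Query privacy · Multi-keyword query · Limited independence · Fractional decomposition

## 1 Introduction

A query to a location-based service (LBS) tells the provider what the user is looking for. A client can limit this disclosure by submitting dummy interests with the real one. Wang et al. [18] formalized the goal as DP$k$A, which requires the $k$ submitted interests to have nearly equal posterior probabilities. They showed that these probabilities can be made identical if and only if every prior probability is at most $1/k$.

In their model a query carries one interest. However, the records in their street datasets carry sets of keywords, and a combination of keywords may be more sensitive than any one of them. Their pool has only linearly many $k$-sets, so over a large vocabulary most combinations lie in none of them. We therefore ask: *how flat must the prior be so that $r$ keywords can be hidden among $k$, with all $\binom kr$ combinations exactly equally likely?*

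We assume that the keywords are independent draws from a known prior, conditioned to be distinct. Call the reciprocal of the largest prior probability the *spread*, and let $M(k,r)$ be the supremum of the spreads of priors that admit no such mechanism. The theorem of [18] gives $M(k,1)=k$. A linear obstruction shows that $M(k,r)\ge k+r-1$, which might suggest that each keyword costs one more unit of spread. In fact, from three keywords on, the cost grows with $k$.

The contributions are as follows.

- We extend DP$k$A to multi-keyword queries. For every prior of spread at least $(\sqrt k+7\sqrt r)^2$, we give a polynomial-time mechanism achieving 0-DP$k$A.
- We prove that $M(k,r)-k$ has order $\sqrt{rk}$, with absolute constants, throughout $3\le r<k$.
- For $r\ge3$ and $r/k\to0$, we determine the leading constant. The excess $M(k,r)-k$ is asymptotic to $\sqrt k$ for three or four keywords, to $\sqrt{3k}$ for five or six, and to $\sqrt{2rk}$ when $r\to\infty$. For two keywords it is $o(\sqrt k)$.
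- We deduce the same bounds for fractional clique decompositions of complete multipartite hypergraphs.

Section 2 gives preliminaries and Section 3 defines the privacy notion. Section 4 constructs mechanisms. Section 5 constructs hard priors and derives the threshold. Section 6 discusses related work, and Section 7 concludes.

## 2 Preliminary

This section recalls the single-interest notion, describes the adversary, and collects the tools and notation used later.

### 2.1 Differentially private *k*-anonymity

Let $I$ be a finite set of interests with a positive prior $p$. A mechanism maps the real interest to a random $k$-set containing it. It satisfies $\epsilon$-DP$k$A [18] if the posterior probabilities of any two members of any possible report have ratio at most $e^\epsilon$.

Put $u_i=p_i/\max_jp_j$. For a nonnegative vector $x$, write $|x|=\sum_ix_i$ and $x_T=\prod_{i\in T}x_i$. The spread is $\sigma=|u|=1/\max_jp_j$.

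### 2.2 Adversary model

Let $1\le r<k$ and $|I|\ge r$. A query is an $r$-set $T\subseteq I$ with probability proportional to $u_T$. This is the law of $r$ independent draws from $p$ conditioned to be distinct. The client knows $p$. The provider knows $p$, $r$ and the mechanism, and sees one reported $k$-set.

### 2.3 Analytic tools

We write $(x)_j=x(x-1)\cdots(x-j+1)$, and $\Gamma$ denotes a standard Gaussian variable or vector.

**(F1) Random signs** [13, Theorem 9.22]. A polynomial $f$ of degree at most $r$ in independent uniform signs satisfies $(\mathbb Ef^2)^{1/2}\le e^r\,\mathbb E|f|$.

**(F2) Hermite polynomials** [1, 17]. Let $He_j$ be the monic orthogonal polynomials for $\Gamma$, so that $\mathbb E\,He_j(\Gamma)^2=j!$. The zeros $y_1,\dots,y_j$ of $He_j$ are simple, are symmetric about $0$, and lie in $(-2\sqrt j,2\sqrt j)$. The largest is $(2+o(1))\sqrt j$. Gauss quadrature gives weights $\omega_i>0$ with $\mathbb Eg(\Gamma)=\sum_i\omega_ig(y_i)$ whenever $\deg g\le2j-1$. Moreover,

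$$He_j(y)^2\le 2\,j!\,e^{y^2/2},\qquad He_j(2\sqrt j)^2\ge j!\,e^{2j-o(j)}.\tag{1}$$

The first bound is Cramér's inequality. For the second, take $y=2\sqrt j$. The recurrence $He_{i+1}=yHe_i-iHe_{i-1}$ gives by induction $He_i/He_{i-1}\ge\sqrt j+\sqrt{j-i}$ for $1\le i\le j$. Multiply these bounds, and use $\int_0^1\ln(1+\sqrt x)\,dx=1/2$ and Stirling's formula.

Let $s=\lceil r/2\rceil$ and let $\xi_r$ be the largest zero of $He_s$. Thus $\xi_1=\xi_2=0$, $\xi_3=\xi_4=1$, $\xi_5=\xi_6=\sqrt3$ and $\xi_r\sim\sqrt{2r}$. In particular, $\xi_r=\Theta(\sqrt r)$ for $r\ge3$.

**(F3) Weighted polynomials.** Let $g$ be univariate of degree at most $r$. The maximum of $|g(y)|e^{-y^2/2}$ is attained in $[-\sqrt{2r},\sqrt{2r}]$, and the maximum of $|g'(y)|e^{-y^2/2}$ is at most $C\sqrt r$ times as large, with $C$ absolute. These results are due to Mhaskar and Saff and to Freud, respectively; see [9]. Chebyshev's growth bound gives $|g(y)|\le(2|y|/R)^r\max_{[-R,R]}|g|$ for $|y|\ge R$.

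**(F4) Binomial estimates.** A binomial or hypergeometric count with $N$ draws deviates from its mean by $x$ or more with probability at most $2e^{-2x^2/N}$ [8].

Let $Z$ consist of a fixed number of independent standardized binomials, with fixed success probabilities and with variances $v_j$ before standardization. Sum the preceding bound over shells of width $\sqrt r$. For each $C$, this gives $c,K_0>0$ such that

$$\mathbb E\big[e^{C\sqrt r\|Z\|};\ \|Z\|\ge K\sqrt r\big]\le e^{-cK^2r}\qquad(K\ge K_0,\ r\ge1).\tag{2}$$

Suppose $r\to\infty$, every $v_j/r\to\infty$, and $K$ is fixed. Stirling's formula gives, uniformly over points $z$ of the lattice of $Z$ with $\|z\|\le K\sqrt r$,

$$\Pr(Z=z)=\Big(\prod_jv_j^{-1/2}\Big)e^{-\|z\|^2/2+o(r)}.\tag{3}$$

### 2.4 Notation and description

**Table 1** Summary of notation

| Notation | Description |
|---|---|
| $T$, $S$ | the real $r$-set and the reported $k$-set |
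| $u$, $\sigma$ | the prior scaled to have maximum 1, and its sum |
| $m(S)$ | the weight of a reported set |
| $M(k,r)$ | the spread threshold |
| $s$, $\xi_r$ | $\lceil r/2\rceil$ and the largest zero of $He_s$ |

## 3 Differentially private *k*-anonymity for multi-keyword queries

This section defines the privacy notion and reduces the construction of mechanisms to a rounding problem.

### 3.1 The notion

**Definition 1** (DP$k$A of order $r$) A mechanism mapping each query $T$ to a random $k$-set $S\supseteq T$ satisfies $\epsilon$-DP$k$A of order $r$ if
$$\Pr(T\mid S)\le e^\epsilon\Pr(T'\mid S)$$
for every possible report $S$ and all $r$-sets $T,T'\subseteq S$. A prior is *$(k,r)$-feasible* if this can be achieved with $\epsilon=0$.

**Lemma 1** *A prior is $(k,r)$-feasible if and only if there are weights $m(S)\ge0$ on the $k$-sets such that*
$$\sum_{S\supseteq T}m(S)=u_T\qquad\text{for every $r$-set }T.\tag{4}$$

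*Proof* The posterior given $S$ is uniform exactly when $u_T\Pr(S\mid T)$ has a common value $m(S)$ for all $T\subseteq S$. Equation (4) says that the probabilities $m(S)/u_T$ sum to one. □

### 3.2 Roundings

**Definition 2** ($r$-rounding) An $r$-rounding of $x\in[0,1]^I$ is a finitely supported random vector $X\in[0,1]^I$ with $\mathbb EX_T=x_T$ whenever $|T|\le r$. It is *binary* if $X\in\{0,1\}^I$, in which case we identify $X$ with a set.

A binary $r$-rounding is a family of $r$-wise independent bits. An $r$-rounding followed by an $r$-rounding of its outcome is again an $r$-rounding.

**Lemma 2** *If $u$ has a binary $r$-rounding with $|X|\ge k$ always, then the prior is $(k,r)$-feasible.*

*Proof* Set $m(S)=\mathbb E\big[\mathbf 1\{S\subseteq X\}/\binom{|X|-r}{k-r}\big]$. Then $\sum_{S\supseteq T}m(S)=\Pr(T\subseteq X)=u_T$. □

The resulting mechanism draws $X$ conditioned on containing $T$, and adds to $T$ a uniform choice of $k-r$ other members of $X$.

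**Lemma 3** *Let $Z$ be a finitely supported random vector and $G$ a subset of its support. Suppose $\mathbb Ef(Z)\ge0$ for every polynomial $f$ of degree at most $r$ that is nonnegative on $G$. Then some law on $G$ has the same moments as $Z$ up to total degree $r$. The hypothesis holds if every polynomial of degree at most $r$ satisfies*
$$\mathbb E[|f(Z)|;Z\notin G]\le\mathbb E[|f(Z)|;Z\in G].\tag{5}$$

*Proof* By Farkas' lemma, the moment vector of $Z$ is a nonnegative combination of the monomial vectors of points of $G$. The constant monomial forces total weight one. If $f\ge0$ on $G$, then (5) implies $\mathbb Ef(Z)\ge0$. □

## 4 Mechanisms for multi-keyword queries

We first define the threshold and examine a naïve mechanism. We then give necessary conditions, an efficient mechanism, and a sharper existence result.

### 4.1 Problem definition

**Definition 3** (Spread threshold) $M(k,r)$ is the supremum of $\sigma$ over all priors, on all finite interest sets, that are not $(k,r)$-feasible.

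This is a worst-case threshold. Particular priors below it may be feasible, such as the uniform prior on $k$ interests.

### 4.2 A naïve solution

Assume $|I|\ge k$, and let $X$ contain each interest $i$ independently with probability $u_i$. Redraw $X$ until $|X\cup T|\ge k$, and report a uniform $k$-subset of $X\cup T$ containing $T$.

The posterior of $T$ within a report is proportional to $1/\Pr(|X\cup T|\ge k)$. Hence the budget is at most $-\ln\Pr(|X|\ge k)$. This can be small, but the posterior generally depends on $T$. Our aim is to remove that dependence exactly.

### 4.3 Necessary conditions

**Lemma 4** *Every $(k,r)$-feasible prior has $\sigma\ge k-r+1$. Moreover, $M(k,r)\ge k+r-1$.*

*Proof* Let $u_1=1$, and let $e_j$ be the $j$th elementary symmetric polynomial of the other weights. Since $re_r\le(\sigma-1)e_{r-1}$,
$$\Pr(1\in T)=\frac{e_{r-1}}{e_{r-1}+e_r}\ge\frac r{r+\sigma-1}.$$
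Uniform posteriors give $\Pr(1\in T)\le r/k$, which proves the first claim.

For the second, take $|I|=k+r-1\ge2r$ and distinct probabilities arbitrarily close to uniform. Let $f(x)=\prod_{i=1}^r(x_{2i-1}-x_{2i})$. A $k$-set omits only $r-1$ interests, so it contains one of these $r$ pairs, and $f(\mathbf 1_S)=0$. Equation (4) would give $f(u)=\sum_Sm(S)f(\mathbf 1_S)=0$, which is false. □

### 4.4 Achieving 0-DP*k*A efficiently

We remove the binary digits of $u$ one at a time, as in Beck and Spencer [2]. Each step uses limited-independence signs whose sum is never very negative. Such signs are known to exist [3, 4], and we include a short proof to fix the constant.

**Lemma 5** *For all $N,r\ge1$ there are $N$ uniform, $r$-wise independent signs whose sum is always at least $-\sqrt{7rN}$.*

*Proof* Fully independent signs violate this bound with probability at most $e^{-7r/2}$. By Cauchy–Schwarz and (F1), the violating event carries at most a fraction $e^{r-7r/4}<1/2$ of $\mathbb E|f|$, for any $f$ of degree at most $r$. Apply Lemma 3. □

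**Lemma 6** *For every integer $L\ge0$, the vector $u$ has an $r$-rounding $X$ whose coordinates are multiples of $2^{-L}$ and which always satisfies*
$$\sqrt{|X|}\ge\sqrt\sigma-7\cdot2^{-L/2}\sqrt r.$$

*Proof* Let $L'=L+\lceil\log_2(4|I|)\rceil$. Round each coordinate independently and without bias to a neighboring multiple of $2^{-L'}$. The sum falls by at most $2^{-L}/4$, so its square root falls by at most $2^{-L/2}/2$.

For $j=L',\dots,L+1$, let $x$ be the current vector, and let $J$ be the set of coordinates that are odd multiples of $2^{-j}$. Add to these coordinates $2^{-j}$ times the signs of Lemma 5. This is an $r$-rounding to multiples of $2^{-j+1}$ in $[0,1]$.

Since $|J|\le2^j|x|$, the sum falls by at most $2^{-j/2}\sqrt{7r|x|}$. Its square root therefore falls by at most $2^{-j/2}\sqrt{7r}$. Summing over $j$ finishes the proof, because $\sqrt7/(\sqrt2-1)+1/2<7$. □

Algorithm 1 runs this process with $L=0$, conditioned on the query surviving.

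**Algorithm 1** *MultiKeyword-0-DPkA*

**Input:** query $T$, weights $u$, integer $k$
**Output:** a $k$-set containing $T$

1. Set $L'=\lceil\log_2(4|I|)\rceil$.
2. Independently round each $u_i$ to a neighboring multiple $x_i$ of $2^{-L'}$. For $i\notin T$, use the unbiased probabilities. For $i\in T$, multiply them by $x_i/u_i$.
3. For $j=L',\dots,1$:
   - Let $J$ index the odd multiples of $2^{-j}$, and compute a permutation-invariant sign law $\mu$ on $J$ satisfying Lemma 5.
   - For each $i\in J\cap T$, independently choose the sign $+1$ with probability $(x_i+2^{-j})/(2x_i)$, and $-1$ otherwise.
   - Draw the other signs from $\mu$ conditioned on these.
   - Add $2^{-j}$ times its sign to each coordinate in $J$.
4. Return $T$ together with $k-r$ uniformly chosen other members of $\{i:x_i=1\}$.

**Theorem 1** *If $\sigma\ge(\sqrt k+7\sqrt r)^2$, then Algorithm 1 achieves 0-DP$k$A of order $r$. It uses polynomially many, in $|I|$, arithmetic operations and draws from explicitly listed distributions.*

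*Proof* Under $\mu$, the at most $r$ signs in $T$ are independent and uniform. The algorithm therefore multiplies the probability of each transition $x\to x'$ of Lemma 6 by $x'_T/x_T$. These factors telescope to $X_T/u_T$, so the final vector has the law of $X$ conditioned on $T\subseteq X$. Lemma 6 gives $|X|\ge k$, and the output is that of the mechanism in Lemma 2.

A permutation-invariant $\mu$ exists by averaging. It is determined by the law of the number $B$ of positive signs. This law solves a linear program with at most $|J|+1$ variables and the equations $\mathbb E(B)_i=2^{-i}(|J|)_i$ for $0\le i\le r$. For conditional sampling, draw $B$ by Bayes' rule and place the remaining positive signs uniformly. □

### 4.5 Achieving the asymptotically optimal spread

Most of the loss in Lemma 6 occurs in the last few digits. We therefore stop when boundedly many distinct values remain, and finish the rounding in one step.

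**Lemma 7** *For every integer $Q\ge1$ and every $\eta>0$ there is $K_1$ with the following property. If $x\in[0,1]^I$ has coordinates that are multiples of $1/Q$, and $U=|x|\ge K_1r$, then $x$ has a binary $r$-rounding that always satisfies*
$$|X|\ge U-(\xi_r+\eta\sqrt r)\sqrt U.$$

*Proof* Suppose there is a sequence of counterexamples with $U/r\to\infty$. Group the fractional coordinates by value, with $n_j$ coordinates equal to $q_j=j/Q$. Pass to a subsequence on which $r$ is constant or tends to infinity, and on which each $n_j/r$ is bounded or tends to infinity.

Round the classes with bounded $n_j/r$ independently. This loses $O(r)=o(\sqrt{rU})$, so we may assume that $d\ge1$ classes remain. For these, let $N_j\sim\mathrm{Bin}(n_j,q_j)$ be independent, with variances $v_j$ and standardized vector $Z$. Put $V=\sum_jv_j\le U$. Then
$$\sum_j(N_j-n_jq_j)=\sqrt V\,\langle\lambda,Z\rangle$$
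for a unit vector $\lambda$. Let $t=\xi_r+\eta\sqrt r/2$, and let $G$ be the set of support points of $Z$ with $\langle\lambda,z\rangle\ge-t$.

It suffices to find a law on $G$ that matches the moments of $Z$ up to degree $r$. Indeed, draw the counts from that law and choose a uniform $N_j$-subset of each class. Given the counts, the probability of including any specified $i\le r$ coordinates is a polynomial of degree $i$ in the counts. We thus obtain the required rounding, which is a contradiction. It remains to verify the hypothesis of Lemma 3 for all late terms of the sequence.

*Case 1: $r$ is constant.* Suppose that infinitely many terms have a polynomial $f$ of degree at most $r$, nonnegative on $G$, with $\mathbb Ef(Z)<0$. Normalize its coefficient vector, and pass to limits $f_*\ne0$ and $\lambda_*$.

The supports of $Z$ become dense in $\mathbb R^d$, and the moments of $Z$ converge to those of $\Gamma$. Hence $f_*\ge0$ on the half-space $\langle\lambda_*,z\rangle\ge-t$, and $\mathbb Ef_*(\Gamma)\le0$. The polynomial
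$$g(y)=\mathbb E[f_*(\Gamma)\mid\langle\lambda_*,\Gamma\rangle=y]$$
has degree at most $2s$ and is nonnegative on $[-t,\infty)$. It is nonzero, because $f_*$ cannot vanish on a half-space.

Let $\gamma\ge0$ be the coefficient of $y^{2s}$ in $g$. Quadrature applied to $g-\gamma He_s^2$ gives
$$0\ge\mathbb Eg(\Gamma)=\gamma\,s!+\sum_{i=1}^s\omega_ig(y_i).$$
All $y_i$ lie in $(-t,\infty)$. Therefore $\gamma=0$, and each $y_i$ is a zero of $g$ of multiplicity at least two. This forces $g=0$, a contradiction.

*Case 2: $r\to\infty$.* Put $R=\sqrt{2r}$ and $\kappa=\eta/4$. By (F2), $G$ eventually contains every support point in the ball $\mathcal B$ of radius $(1+\kappa)R$. We prove (5).

Scale a nonzero $f$ so that $F(z)=f(z)e^{-\|z\|^2/2}$ has $\max|F|=1$. Applying (F3) on lines through the origin shows that the maximum is attained at some $z_*$ with $\|z_*\|\le R$. On an arbitrary line, the weight is a constant multiple of a shifted Gaussian weight. So (F3) also gives $\|\nabla F\|=O(\sqrt r)$ on $\mathcal B$.

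It follows that $|F|\ge1/2$ on a cube in $\mathcal B$ centered at $z_*$, of side $c/\sqrt r$ for a constant $c>0$. The lattice spacings are $v_j^{-1/2}=o(r^{-1/2})$. Summing (3) over this cube yields
$$\mathbb E[|f(Z)|;Z\in\mathcal B]\ge e^{-o(r)}.$$

Next, let $l=\lfloor\kappa r\rfloor$ and apply (F3) to $y\mapsto y^lf(yz/\|z\|)$. This gives $\|z\|^l|F(z)|\le(2(r+l))^{l/2}$. Hence $|F|\le(1+\kappa)^{-l/2}$ outside $\mathcal B$. By (3), for any fixed $K$,
$$\mathbb E[|f(Z)|;Z\notin\mathcal B,\ \|Z\|\le K\sqrt r]\le e^{-\Omega(r)}.$$

Finally, $|f|\le e^r$ on the ball of radius $R$. Outside that ball, Chebyshev's bound gives $|f(z)|\le(2e\|z\|/R)^r\le e^{4\sqrt r\|z\|}$. By (2), the region $\|Z\|>K\sqrt r$ contributes $e^{-\Omega(r)}$ for a large fixed $K$. All these estimates are uniform in $f$, so (5) holds eventually. □

**Theorem 2** *As $r/k\to0$, we have $M(k,r)\le k+\xi_r\sqrt k+o(\sqrt{rk})$.*

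*Proof* Fix $\eta>0$, and suppose $\sigma\ge\sigma_0=k+(\xi_r+4\eta\sqrt r)\sqrt k$. Choose $L$ with $7\cdot2^{-L/2}\le\eta$. Lemma 6 produces a vector whose sum $U$ satisfies $\sqrt U\ge\sqrt{\sigma_0}-\eta\sqrt r$.

Once $r/k$ is small, Lemma 7 applies with $Q=2^L$, and its bound is increasing in $U$ on this range. The composed rounding therefore satisfies
$$|X|\ge\sigma_0-(\xi_r+3\eta\sqrt r)\sqrt{\sigma_0}=k+\eta\sqrt{rk}-O(r)\ge k.$$
Lemma 2 shows that the prior is feasible. □

## 5 Hard priors and the threshold

A mechanism need not come from an $r$-rounding, since (4) constrains only products of exactly $r$ coordinates. This section shows that, in the worst case, the extra freedom does not improve the leading constant.

The idea is to count how many of the most popular interests a report omits. Equation (4) forces this nonnegative count to have approximately Gaussian moments up to order $r$. That is possible only if its mean is at least about $\xi_r$ standard deviations.

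### 5.1 A moment identity

Call an interest *heavy* if $u_i=1$. Let $n$ be the size of a random set that contains each $i$ independently with probability $u_i$.

**Lemma 8** *Suppose (4) holds and there are $a\ge r$ heavy interests. Let $r\le\ell\le k$. Draw $S$ with probability proportional to $m(S)$, take a uniform $\ell$-subset $S'$ of it, and let $D$ count the heavy interests outside $S'$. For $\varphi(x)=\sum_{j\le r}\varphi_j(x)_j$, define*
$$\Phi(n)=\sum_{j\le r}\varphi_j\frac{(a)_j(n-\ell)_j}{(n)_j},\qquad W=\frac{(n)_r}{(k)_r}.$$
*Then*
$$\mathbb EW\cdot\mathbb E\varphi(D)=\mathbb E[W\Phi(n)].\tag{6}$$

*Proof* Note that $n\ge a\ge r$. By (4), $\Pr(T\subseteq S')=\gamma u_T$ for a constant $\gamma$. Let $H$ be a set of $i\le r$ heavy interests. Summing over all $r$-sets $T\supseteq H$ gives
$$(\ell-i)_{r-i}\Pr(H\subseteq S')=\gamma\,\mathbb E(n-i)_{r-i}.$$
The case $i=0$ determines $\gamma$. It follows that
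$$\mathbb EW\cdot\Pr(H\subseteq S')=\mathbb E\big[W(\ell)_i/(n)_i\big].$$

We also have the identity
$$\sum_{i=0}^j(-1)^i\binom ji\frac{(\ell)_i}{(n)_i}=\frac{(n-\ell)_j}{(n)_j}.$$
It holds for $\ell=0,\dots,n$ by inclusion–exclusion. Both sides are polynomials in $\ell$ of degree at most $j\le n$, so it holds for every $\ell$.

Thus the probability that $S'$ avoids $j$ specified heavy interests is $\mathbb E[W(n-\ell)_j/(n)_j]/\mathbb EW$. Multiplying by $(a)_j$ gives $\mathbb E(D)_j$, and (6) follows by linearity. □

When $n\ge\ell$, we have $\Phi(n)=\mathbb E[\varphi(D')\mid n]$, where $D'$ counts the marked items in $n-\ell$ draws without replacement from $n$ items, $a$ of which are marked. When $n<\ell$, this interpretation fails. We will choose $\ell$ far enough below $k$ that such $n$ contribute almost nothing.

### 5.2 The lower bound

**Theorem 3** *Fix $0<\theta<1$. If $r\ge3$ and $r/k$ is sufficiently small, there is a prior with only two distinct probability values and spread at least $k+\theta\xi_r\sqrt k$ that is not $(k,r)$-feasible.*

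*Proof* Fix $\alpha,\tau\in(0,1)$ with $\theta/(1-\alpha)<\tau$. Take $a=\lfloor\alpha k\rfloor$ heavy interests and
$$N=\big\lceil(k+\theta\xi_r\sqrt k-a)/\alpha\big\rceil$$
interests of weight $\alpha$. Suppose these priors are feasible along a sequence with $r/k\to0$. We may assume that $r$ is constant or tends to infinity.

Here $n=a+\mathrm{Bin}(N,\alpha)$ has mean $\sigma=k+\theta\xi_r\sqrt k+O(1)$ and variance $v\sim(1-\alpha)^2k$. Put
$$Z=\frac{n-\sigma}{\sqrt v},\qquad w=(k/r)^{1/10},\qquad\Delta=\lfloor w\sqrt{rk}\rfloor,\qquad\ell=k-\Delta.$$
Then $w\to\infty$, $\sqrt{rk}=rw^5$ and $\Delta=o(k)$. Below, the constants $c,C>0$ may depend on $\alpha,\theta,\tau$. Call a quantity *negligible* if its absolute value is eventually at most $e^{-cw^2r}$. Multiplication by $(Cw)^r$ preserves negligibility.

Let $h$ be a monic polynomial of degree $s-1$ with real zeros of size $O(\sqrt r)$, to be chosen later. Set
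$$\psi(y)=r^{-(2s-1)/2}(y+\tau\xi_r)h(y)^2,\qquad Y(x)=\frac{x/\alpha-(\sigma-\ell)}{\sqrt v}.$$
Then $\deg\psi\le r$, $\psi\ge0$ on $[-\tau\xi_r,\infty)$, and $|\psi(y)|\le(C+|y|/\sqrt r)^r$. We apply Lemma 8 to $\varphi=\psi\circ Y$.

*Step 1: the left side of (6) is almost nonnegative.* Suppose $S$ omits $D_0$ heavy interests. Then $D-D_0$ is hypergeometric with $\Delta$ draws, and
$$\mathbb E[D\mid S]=D_0+\Delta(a-D_0)/k\ge\alpha\Delta-1.$$
By (F4), a deviation of $\sqrt{rk}/w$ has negligible probability. Without such a deviation, eventually
$$Y(D)\ge-\frac{\sigma-k}{\sqrt v}-O(\sqrt r/w)\ge-\tau\xi_r,$$
where we used $\xi_r=\Theta(\sqrt r)$. In all cases $D\ge0$, so $Y(D)\ge-Cw\sqrt r$. Hence the negative part of $\varphi(D)$ has negligible expectation.

*Step 2: values with $|n-k|>\Delta$ contribute negligibly.* The polynomial $\varphi$ is a product of $e_0=2s-1$ factors $(x-\rho_i)/(\alpha\sqrt{rv})$ with $|\rho_i|\le C\Delta$. Its coefficient $\varphi_j$ is a divided difference, so it equals $\varphi^{(j)}(\zeta)/j!$ for some $\zeta\in[0,j]$. Therefore
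$$|\varphi_j|\le\binom{e_0}{j}\frac{(C\Delta)^{e_0-j}}{(\alpha\sqrt{rv})^{e_0}},\qquad|\Phi(n)|\le\Big(\frac{C\Delta+|n-\ell|+r}{\alpha\sqrt{rv}}\Big)^{e_0}.$$
Also $W\le e^{2r|n-k|/k}$. If $|n-k|>\Delta$, then eventually $|Z|\ge w\sqrt r/2$, and these bounds give $W(1+|\Phi(n)|)\le e^{C\sqrt r|Z|}$. By (2), this event has negligible probability and contributes negligibly to $\mathbb EW$ and $\mathbb E[W\Phi(n)]$.

*Step 3: the remaining values are nearly Gaussian.* On $|n-k|\le\Delta$ we have $|\ln W|=O(r\Delta/k)=o(r)$. In particular, $\mathbb EW=e^{o(r)}$. The variable $D'$ is defined here, involves at most $2\Delta$ draws, and has conditional mean
$$a(n-\ell)/n=\alpha(n-\ell)+O(\Delta^2/k).$$
Since $\Delta^2/k\le\sqrt{rk}/w^3$, (F4) shows that $Y'=Y(D')$ satisfies $|Y'-Z|\le\delta:=C\sqrt r/w$ except with negligible probability. The exceptional event contributes negligibly, because $|Y'|\le Cw\sqrt r$ whenever $|n-k|\le\Delta$.

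Let $\mathcal E$ be the event that $|n-k|\le\Delta$ and $|Y'-Z|\le\delta$. Its complement has negligible probability. Equation (6) and the three steps give
$$\mathbb E[W\psi(Y');\mathcal E]\ge-e^{-cw^2r}.\tag{7}$$
We now choose $h$ to contradict (7).

*Case 1: $r$ is constant.* Take $h(y)=He_s(y)/(y+\xi_r)$. On $\mathcal E$, we have $W\to1$ and $Y'-Z\to0$ uniformly. Since $Z$ converges to $\Gamma$ with all moments, the left side of (7) tends to $\mathbb E\psi(\Gamma)$. By quadrature, this is a positive multiple of
$$(\tau-1)\,\xi_r\,h(-\xi_r)^2<0.$$
The right side of (7) tends to zero, which is a contradiction.

*Case 2: $r\to\infty$.* Put $R=2\sqrt{s-1}\sim\xi_r$ and $b=(1-\tau)R/2$. Take $h(y)=He_{s-1}(y-b)$, and write $P=He_{s-1}^2/(s-1)!$. Multiplying (7) by $r^{s-1/2}/(s-1)!=e^{O(r)}$ gives
$$\mathbb E[W(Y'+\tau\xi_r)P(Y'-b);\mathcal E]\ge-o(1).\tag{8}$$

The integrand is positive only where $Y'>-\tau\xi_r$. There (1) gives
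$$P(Y'-b)\le2\exp(Y'^2/2+\tau b\xi_r+b^2/2).$$
For a large fixed $K$, the region $|Z|>K\sqrt r$ contributes $o(1)$, by the polynomial bound on $\psi$ and (2). On the remaining region, $Y'^2=Z^2+o(r)$. By (3), the positive contribution to (8) is therefore at most
$$\exp(\tau bR+b^2/2+o(r)).$$

Now consider the part of $\mathcal E$ on which $Z\le b-R-\delta$. By (3), its probability is at least $\exp(-(R-b)^2/2-o(r))$. On it, $Y'-b\le-R$, and eventually $Y'+\tau\xi_r\le-1$. The function $P$ is even and increasing beyond its largest zero, so (1) gives $P(Y'-b)\ge P(R)\ge e^{R^2/2-o(r)}$. The negative contribution thus has magnitude at least
$$\exp(bR-b^2/2-o(r)).$$

The second exponent exceeds the first by $b^2-o(r)=\Theta(r)$. So the left side of (8) tends to $-\infty$, a contradiction. □

### 5.3 The threshold

The mechanisms and the hard priors together give the main result.

**Theorem 4** *There is an absolute constant $c>0$ such that, for all $3\le r<k$,*
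$$k+c\sqrt{rk}\le M(k,r)\le(\sqrt k+7\sqrt r)^2\le k+63\sqrt{rk}.$$
*If $r\ge3$ and $r/k\to0$, then*
$$M(k,r)=k+(1+o(1))\,\xi_r\sqrt k.$$
*For two keywords, $k+1\le M(k,2)\le k+o(\sqrt k)$.*

*Proof* The upper bounds are Theorems 1 and 2, and the asymptotic lower bound is Theorem 3. Taking $\theta=1/2$ in Theorem 3 gives the uniform lower bound for $r\le\rho k$, where $\rho>0$ is absolute. For $r>\rho k$, Lemma 4 gives $M(k,r)-k\ge r-1\ge\frac23\sqrt{\rho rk}$. Lemma 4 also gives the lower bound for $r=2$. □

The result has a purely combinatorial form. In a *complete multipartite $r$-graph* with at least $r$ parts, of sizes $g_i$, the edges are the $r$-sets that meet each part at most once. A *fractional $K_k$-decomposition* assigns nonnegative weights to the $k$-vertex cliques so that every edge receives total weight one.

**Corollary 1** *The supremum of $\sum_ig_i/\max_ig_i$ over complete multipartite $r$-graphs with no fractional $K_k$-decomposition equals $M(k,r)$.*

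*Proof* Given a decomposition, let $m(S)$ be the total weight of the cliques on the set of parts $S$. Then $\sum_{S\supseteq T}m(S)=g_T$. Conversely, given such $m$, assign weight $m(S)/g_S$ to every clique on $S$. An edge on the parts $T\subseteq S$ lies in $g_S/g_T$ of these cliques, so its total weight is one.

After scaling, these equations are (4) for the prior proportional to $g$. The right sides for which (4) has a nonnegative solution form a closed cone. Hence every infeasible prior can be approximated by infeasible rational priors. □

## 6 Related work

**Query privacy.** Niu et al. [12] and Pingley et al. [15] select dummies on the client using prior probabilities. Wang et al. [18] define DP$k$A, characterize 0-DP$k$A, and minimize $\epsilon$ for a single interest. Their construction for $\epsilon=0$ is a form of Madow's systematic sampling [10], which controls only individual inclusion probabilities. To our knowledge, the multi-keyword threshold has not been studied.

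**Fractional decompositions.** Montgomery [11] proves that a complete graph on at least $2k+2$ vertices, minus a matching, has a fractional $K_k$-decomposition. In our terms this covers $r=2$ and weights in $\{1/2,1\}$. Feng, Liu and Yu [6] treat dense multipartite graphs with equal parts.

For hypergraphs, the closest work is that of Delcourt, Lesgourgues and Postle [5]. Their minimum-codegree theorem does not apply here for $r\ge3$, since two vertices in one part lie in no common edge. Their correction lemma turns a sufficiently accurate fractional packing by $rk$-vertex cliques into an exact fractional $K_k$-decomposition. Applied to independent sampling, it gives $M(k,r)=O(rk)$. Theorem 4 removes the factor $r$ and, for $3\le r=o(k)$, determines the first two terms. The product polynomial in Lemma 4 is a standard device of design theory [7].

**Limited independence.** Benjamini, Gurel-Gurevich and Peled [3] and Peled, Yadin and Yehudayoff [14] connect $r$-wise independent bits with equal marginals to the moment problem and to orthogonal polynomials. Our use of duality and quadrature follows that approach. Boppana et al. [4] study unbiased limited-independence distributions with restricted Hamming weight, at the scale appearing in Lemma 5. Ramachandra and Natarajan [16] allow unequal marginals and determine the largest probability of a union of pairwise independent events.

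Our upper bound reaches the Hermite constant for arbitrary unequal marginals and growing $r$. Our lower bound applies to every mechanism, including those that do not arise from limited independence.

## 7 Conclusion

This paper extends 0-DP$k$A to queries of $r$ independently drawn, distinct keywords under a known prior. For $3\le r<k$, the spread needed to guarantee perfect privacy exceeds the single-interest value $k$ by $\Theta(\sqrt{rk})$, and a polynomial-time mechanism attains this order. When also $r=o(k)$, the excess is asymptotic to $\xi_r\sqrt k$, and priors with two probability values show that it cannot be reduced. We have not determined the leading constant when $r$ is proportional to $k$, nor the optimal positive budget for priors that are not feasible.

## References

1. Abramowitz M, Stegun IA (1964) Handbook of mathematical functions. National Bureau of Standards, Chapter 22
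2. Beck J, Spencer J (1984) Integral approximation sequences. Math Program 30:88–98
3. Benjamini I, Gurel-Gurevich O, Peled R (2012) On k-wise independent distributions and Boolean functions. arXiv:1201.3261
4. Boppana R, Håstad J, Lee CH, Viola E (2019) Bounded independence versus symmetric tests. ACM Trans Comput Theory 11(4)
5. Delcourt M, Lesgourgues T, Postle L (2025) Fractional clique decompositions of dense hypergraphs. arXiv:2510.07225
6. Feng T, Liu H, Yu S (2026) Fractional clique decompositions of dense balanced multipartite graphs. arXiv:2604.25206
7. Graver JE, Jurkat WB (1973) The module structure of integral designs. J Combin Theory Ser A 15:75–90
8. Hoeffding W (1963) Probability inequalities for sums of bounded random variables. J Am Stat Assoc 58:13–30
9. Lubinsky DS (2007) A survey of weighted polynomial approximation with exponential weights. Surv Approx Theory 3:1–105
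10. Madow WG (1949) On the theory of systematic sampling, II. Ann Math Stat 20:333–354
11. Montgomery R (2017) Fractional clique decompositions of dense graphs. arXiv:1711.03382
12. Niu B, Li Q, Zhu X, Cao G, Li H (2014) Achieving k-anonymity in privacy-aware location-based services. In: IEEE INFOCOM
13. O'Donnell R (2014) Analysis of Boolean functions. Cambridge University Press
14. Peled R, Yadin A, Yehudayoff A (2008) The maximal probability that k-wise independent bits are all 1. arXiv:0801.0059
15. Pingley A, Zhang N, Fu X, Choi HA, Subramaniam S, Zhao W (2011) Protection of query privacy for continuous location based services. In: IEEE INFOCOM, pp 1710–1718
16. Ramachandra A, Natarajan K (2020) Tight probability bounds with pairwise independence. arXiv:2006.00516
17. Szegő G (1975) Orthogonal polynomials, 4th edn. American Mathematical Society
18. Wang J, Cai Z, Li Y, Yang D, Li J, Gao H (2018) Protecting query privacy with differentially private k-anonymity in location-based services. Pers Ubiquit Comput 22:453–469
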